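\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\Bin{\mathrm{Bin}}
\def\dist{\mathrm{dist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Minimax and adaptive recovery of the suitability region\\ for zero-inflated proportion data}
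\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the hybrid model of Zheng, Li, Jiang and Dong, a proportion follows a logistic binomial regression inside an unknown region of $\R^d$ and vanishes outside it.
They recover the region at rate $(\log n/n)^{r}$, $r=\alpha/(\alpha d+1)$, using a bandwidth that depends on an unknown tail exponent $\alpha$.
We show that under their distributional assumptions the minimax rate for $n$ observations of $m$ trials each is $(nm)^{-r}+n^{-\max\{r,\,2/(3d+2)\}}$, for all $n$ and $m$.
Given a root-$n$ estimate of the regression coefficient, a penalized dyadic estimator attains this rate with no tuning.
The proof rests on an oracle inequality that has absolute constants, contains no logarithm, and holds for every covariate distribution and every region.
Its dependence on the local number of positive observations is the best possible.
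For Gaussian covariates in dimension $d\ge2$ and $(d-1)$-dimensional boundaries, the estimator has the optimal rate $n^{-1/d}$, while the worst-case risk of the kernel estimator is at least of order $n^{-1/(d+1)}$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A recorded proportion can be zero for two reasons. A trawl may bring up no cod because cod cannot live at that temperature and depth, or because they are scarce there and none was caught. Mapping the habitat means telling these cases apart, and this is hardest where the species is scarce and few hauls are made.

\citet{zheng2026} formalize the problem through a hybrid model. The success probability is logistic on a suitability region $S^*\subseteq\R^d$ and zero elsewhere. They estimate $S^*$ by thresholding a reweighted kernel smoother. Their Theorem~3 proves consistency and, under a boundary condition and a tail condition with exponent $\alpha$, bounds the probability of the misclassified set by
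\begin{equation}\label{eq:old}
O_{\mathrm P}\Bigl(\bigl(\log n/n\bigr)^{\alpha/(\alpha d+1)}\Bigr).
\end{equation}
This bound comes without a lower bound, its bandwidth depends on $\alpha$, and it does not improve with the number of trials. Moreover, a single bandwidth must both resolve the boundary and bridge the gaps between positive observations in the tails. We address these four points.

\subsection{Related work}

Recovering $S^*$ is a problem of learning from positive and unlabeled data, since a positive outcome certifies $X\in S^*$ and a zero certifies nothing. \citet{liu2002} proposed choosing, among the sets that cover the positive points, one that covers few unlabeled points. Our criterion uses this idea. For covariate-dependent labeling probabilities, \citet{coudray2023} give risk bounds that are optimal up to a logarithm. They assume a class of finite VC dimension and a labeling probability bounded away from zero, and neither assumption holds here. Tail conditions of the type behind \eqref{eq:old} appear in nearest neighbor classification \citep{gadat2016}, where \citet{chaudhuri2014} give distribution-dependent bounds in terms of local masses.

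In set estimation, the union of balls around the observed points is due to \citet{devroye1980}, and the rate $n^{-1/d}$ for Lipschitz boundaries under a uniform design is classical \citep{korostelev1993}. Penalized dyadic trees adapt to the boundary up to logarithmic factors \citep{scott2006,willett2007,binev2014}. Recent oracle inequalities for optimal trees are given by \citet{xu2026}. The closest method to ours is that of \citet{blanchard2007}. Under a uniform noise condition they use a penalty of order $1/n$ per leaf, minimized by dynamic programming. That penalty charges every leaf of a complete tree, including the leaves of negligible probability that are created on the way to a deep cell. Our penalty charges only the selected cells, at a price that depends on the local detection probability and not on depth. Showing that this smaller penalty suffices for every design is the main technical step.

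\subsection{Contributions}

\begin{itemize}
\item We construct a tuning-free estimator of $S^*$ and prove an oracle inequality with absolute constants. It requires no assumption on the covariate distribution or on the region (Theorem~\ref{thm:oracle}).
\item We determine the minimax rate under the assumptions of \citet{zheng2026}, jointly in the numbers of observations and trials, and attain it adaptively (Theorem~\ref{thm:minimax}). The rate always removes the logarithm from \eqref{eq:old}. It is faster by a power of $n$ when $\alpha<2/(d+2)$ and the number of trials grows polynomially.
\item For every design, we bound the risk by the average minimax risk of an oracle that knows a dyadic partition resolving $S^*$. We also show that the form of the oracle inequality cannot be improved (Theorem~\ref{thm:design}).
\item For Gaussian covariates, we prove a polynomial gap between our estimator and the best-tuned kernel estimator, already for a fixed number of trials (Theorem~\ref{thm:gauss}).
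\end{itemize}

\subsection{Organization}

Section~\ref{sec:method} states the model and two basic inequalities. The estimator is defined in Section~\ref{sec:est} and analyzed in Section~\ref{sec:theory}. Section~\ref{sec:gauss} treats the Gaussian design, and Section~\ref{sec:disc} discusses limitations. All proofs are given in the appendices.

\subsection{Notations}

The covariate law is $P$, while $\P$ and $\E$ refer to the sample. We write $\|\cdot\|$ for the Euclidean norm, $\cB(x,h)$ for a closed ball, $\I$ for an indicator, and $\sigma(t)=1/(1+e^{-t})$. For a set $D$, let $N(D):=|\{i:X_i\in D\}|$ and $\partial_hD:=\{x:\dist(x,\partial D)\le h\}$. An observation is \emph{positive} if $Y_i>0$. The constants $c,C>0$ may change from line to line.

\section{Methodology}\label{sec:method}

Let $(X_i,Y_i;m_i)$, $i=1,\dots,n$, be independent, with $X_i\sim P$ and
\begin{equation}\label{eq:model}
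m_iY_i\mid X_i,m_i\sim\Bin\bigl(m_i,\sigma(X_i^\top\theta^*)\I_{S^*}(X_i)\bigr),
\end{equation}
where $S^*$ is a Borel set. The trial counts may depend on the covariates. We only require $m_i\ge m$ for a known integer $m\ge1$, which may vary with $n$. The error of a set $S$ is $\cE(S):=P(S\triangle S^*)$, as in \citet{zheng2026}.

Define the detection probability and the detection measure by
\[
\rho_\theta(x):=1-\bigl(1-\sigma(x^\top\theta)\bigr)^m,\qquad \rho:=\rho_{\theta^*},\qquad Q(D):=\int_D\rho\,dP .
\]
An observation at $x\in S^*$ is positive with probability at least $\rho(x)$. We have
\begin{gather}
\tfrac12\min\{1,m\sigma(x^\top\theta)\}\le\rho_\theta(x)\le\min\{1,m\sigma(x^\top\theta)\},\label{eq:size}\\
|\log\rho_\theta(x)-\log\rho_{\theta'}(x')|\le|x^\top\theta-x'^\top\theta'|.\label{eq:lip}
\end{gather}
The first line follows from $1-e^{-mp}\le1-(1-p)^m\le mp$. The second, also used by \citet{zheng2026}, holds because $\log(1-(1-p)^m)$ with $p=\sigma(t)$ has derivative $mp(1-p)^m/(1-(1-p)^m)\in[0,1]$ in $t$.

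\subsection{Dyadic packings}

\begin{definition}\label{def:cells}
A \emph{root} is a cube $z+[0,1)^d$ with $z\in\mathbb Z^d$. Roots are the \emph{cells} of depth $0$. Halving a cell of depth $k$ along coordinate $(k\bmod d)+1$ gives two half-open cells of depth $k+1$. A \emph{packing} is a finite, possibly empty, family of disjoint cells. For a cell $W$ in the root $R$, we put $\rho_W:=\inf_{x\in R}\rho(x)$.
\end{definition}

Every dyadic cube of side at most one is a cell. A packing $\cW$ inside a root $R$ divides $R$ into three parts:
\begin{itemize}
\item the \emph{occupied} part $O$, the union of the cells of $\cW$ that contain a positive observation;
\item the \emph{void} part $V$, the union of the other cells of $\cW$;
\item the \emph{unresolved} part $U:=R\setminus(O\cup V)$.
\end{itemize}
If we declare $V$ unsuitable and the rest of $R$ suitable, all errors in $R$ lie in $F\cup G$, where
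\begin{equation}\label{eq:FG}
F:=U\cup(O\setminus S^*),\qquad G:=V\cap S^*.
\end{equation}
The next result controls the probability of this set by counts, for all packings at once.

\begin{proposition}\label{prop:dev}
For every $P$, $\theta^*$, $S^*$ and every root $R$, there is a random variable $\xi_R\ge0$, defined on an extension of the probability space, with $\E\xi_R\le1$ and the following property. Almost surely, every packing $\cW$ inside $R$ satisfies
\[
\frac n2P(F\cup G)\le N(F)-N(G)+\frac{160|\cW|+8+2\xi_R}{\rho_R}.
\]
\end{proposition}

\begin{remark}
A VC bound would charge a logarithmic factor for each cell, and a code for the tree would charge for depth. Neither cost appears here. The reason is that isolating a cell of small probability requires either many other cells or a large unresolved part, and $P(U)$ can be absorbed in the left-hand side.
\end{remark}

\subsection{Limits of recovery}

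In the other direction, a set on which no positive observation is expected cannot be classified. We use the following form of Assouad's lemma \citep[Chapter~2]{tsybakov2009}.

\begin{proposition}\label{prop:assouad}
Let $m_i\equiv m$, fix $P$ and $\theta^*$, and let $S_0,W_1,\dots,W_J$ be disjoint Borel sets. For every estimator $\tilde S$ based on $k\ge0$ observations, there is $\omega\subseteq\{1,\dots,J\}$ such that, when $S^*=S_0\cup\bigcup_{j\in\omega}W_j$,
\[
\E\,\cE(\tilde S)\ge\frac12\sum_{j=1}^JP(W_j)\bigl(1-Q(W_j)\bigr)^k .
\]
\end{proposition}

\section{Estimation}\label{sec:est}

Algorithm~\ref{alg:main} first estimates the coefficient and then selects a packing in each root. Both steps use the whole sample.

\begin{algorithm}[h]
\caption{Penalized packing estimator}\label{alg:main}
\KwIn{$\{(X_i,Y_i;m_i)\}_{i=1}^n$}
Compute an estimate $\hat\theta$ of $\theta^*$\;
\For{each root $R$ that contains an observation}{
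$\hat\lambda_R\leftarrow500/\inf_{x\in R}\rho_{\hat\theta}(x)$\;
$\hat\cW_R\leftarrow$ a packing inside $R$ that minimizes $N(O)+2N(U)+\hat\lambda_R|\cW|$\;
$\hat V_R\leftarrow$ the void part of $\hat\cW_R$\;}
\KwOut{$\hat S=\R^d\setminus\bigcup_R\hat V_R$}
\end{algorithm}

\subsection{Estimating the coefficient}

The coefficient only sets the price $\hat\lambda_R$ of a cell, and this price needs to be correct only up to a constant factor. Any estimator $\hat\theta$ may be used. For $m_i\equiv m\ge2$, the debiased estimator of \citet{zheng2026} maximizes
\begin{equation}\label{eq:lik}
L(\theta):=\frac1n\sum_{i:Y_i>0}\Bigl[Y_i\log\sigma(X_i^\top\theta)+(1-Y_i)\log\bigl(1-\sigma(X_i^\top\theta)\bigr)-\frac1m\log\rho_\theta(X_i)\Bigr].
\end{equation}
We set it to zero when there is no unique maximizer. For uniform risk bounds we need the following version of their Theorem~1.

\begin{proposition}\label{prop:theta}
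Let $m_i\equiv m\ge2$ and $A\ge1$. Suppose that $\|\theta^*\|\le A$, $\E\|X\|^2\le A$ and
\begin{equation}\label{eq:nondeg}
\E\bigl[XX^\top\I(X\in S^*,\|X\|\le A)\bigr]\succeq A^{-1}I_d .
\end{equation}
Then the debiased estimator satisfies $\E\min\{1,\|\hat\theta-\theta^*\|^2\}\le C/n$, where $C$ depends only on $d$ and $A$.
\end{proposition}

\subsection{Selecting the packing}

Write $\Gamma_R(\cW):=N(O)+2N(U)+\hat\lambda_R|\cW|$ for the criterion. Its minimum $\gamma(W)$ over packings inside a cell $W$ with halves $W_0,W_1$, counting only observations in $W$, obeys
\[
\gamma(W)=\min\bigl\{2N(W),\ \hat\lambda_R+N(W)\I(W\text{ contains a positive}),\ \gamma(W_0)+\gamma(W_1)\bigr\}.
\]
If $W$ contains at most one distinct covariate value, the third option can be dropped. If all observations in $W$ fall in one half, then $\gamma(W)$ equals the value of that half. At most $n-1$ cells have observations in both halves. Once the observations are arranged in this tree, all minimizers are therefore found exactly in $O(n)$ steps, with no limit on depth. Ties are broken by a fixed rule. In a root without observations, the empty packing is optimal.

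\section{Theoretical results}\label{sec:theory}

The estimation of $\theta^*$ enters our bounds only through
\[
\eta:=P\bigl\{x:\|\hat\theta-\theta^*\|(\|x\|+\sqrt d)>1\bigr\}.
\]
We state the results for $\cR_n:=\E\,(\cE(\hat S)-\eta)_+$, so that $\E\,\cE(\hat S)\le\cR_n+\E\eta$. By Markov's inequality,
\begin{equation}\label{eq:eta}
\eta\le\min\bigl\{1,\ \|\hat\theta-\theta^*\|^q\,\E(\|X\|+\sqrt d)^q\bigr\}\qquad\text{for every }q>0.
\end{equation}
Thus $\eta=O_{\mathrm P}(1/n)$ when $\hat\theta$ is root-$n$ consistent and $\E\|X\|^2<\infty$, as assumed for \eqref{eq:old}.

\subsection{Oracle inequality and consistency}

\begin{definition}
A \emph{dyadic partition} $\Pi$ is a countable family of disjoint cells whose union has $P$-probability one. The class $\cS(\Pi)$ consists of the Borel sets $S$ such that each $W\in\Pi$ lies in $S$ or in its complement. For $t>0$, let
\[
H_\Pi(t):=\sum_{W\in\Pi}\min\{P(W),t/\rho_W\}.
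\]
\end{definition}

\begin{theorem}\label{thm:oracle}
Let $P$, $\theta^*$, $S^*$ and $\hat\theta$ be arbitrary.
\begin{enumerate}
\item[(i)] For every non-random packing $\cW$,
\[
\cR_n\le4P\Bigl(\R^d\setminus\bigcup_{W\in\cW}W\Bigr)+\sum_{W\in\cW}\Bigl[\frac{3000}{n\rho_W}+2P(W\setminus S^*)\min\{1,nP(W\cap S^*)\}\Bigr].
\]
\item[(ii)] For every dyadic partition $\Pi$ with $S^*\in\cS(\Pi)$, we have $\cR_n\le3000\,H_\Pi(1/n)$.
\item[(iii)] Suppose that $\hat\theta\to_{\mathrm P}\theta^*$. If $P$ has a density or $P(\partial S^*)=0$, then $\E\,\cE(\hat S)\to0$.
\end{enumerate}
\end{theorem}

Part (iii) gives the consistency in Theorem~3(i) of \citet{zheng2026} without a bandwidth. In part (ii), a cell costs its probability divided by the number of positive observations it is sure to yield on average if suitable, and never more than its probability.

\subsection{The minimax rate}

Fix $A\ge1$, $\alpha>0$ and $q\ge2$.

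\begin{assumption}\label{ass:moment}
$\|\theta^*\|\le A$ and $\E\|X\|^q\le A$.
\end{assumption}

\begin{assumption}\label{ass:rate}
Let $L_{h,s}:=\{x:\sigma(x^\top\theta^*)P(\cB(x,h))<sh^d\}$. For all $h,s\in(0,1]$,
\[
\text{(a)}\quad P(\partial_hS^*)\le Ah,\qquad\qquad\text{(b)}\quad P(L_{h,s})\le A(s^\alpha+h).
\]
\end{assumption}

With $q=2$, these are Assumptions~6 and~7 of \citet{zheng2026}, except that we do not need a density. The bound on $\|\theta^*\|$ only serves to make the constants uniform. Let $\cP$ be the class of triples $(P,\theta^*,S^*)$ that satisfy both assumptions, and let $\cP_+$ be the subclass that also satisfies \eqref{eq:nondeg}. Define
\[
r:=\frac{\alpha}{\alpha d+1},\qquad r':=\max\Bigl\{r,\frac q{qd+q+d}\Bigr\},\qquad\psi_{n,m}:=(nm)^{-r}+n^{-r'}.
\]

\begin{theorem}\label{thm:minimax}
There are constants $C=C(d,\alpha,q,A)$ and $A_0=A_0(d,\alpha,q)$ such that the following hold for all $n,m\ge1$.
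\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:moment} and~\ref{ass:rate}, $\cR_n\le C\psi_{n,m}$. Consequently,
\[
\cE(\hat S)=O_{\mathrm P}(\psi_{n,m})
\]
whenever $\|\hat\theta-\theta^*\|=O_{\mathrm P}(\psi_{n,m}^{1/q})$, and in particular whenever $\hat\theta$ is root-$n$ consistent.
\item[(ii)] If $m_i\equiv m$ and $A\ge A_0$, then
\[
\frac1{16}\psi_{n,m}\le\inf_{\tilde S}\sup_{\cP_+}\E\,\cE(\tilde S)\le\inf_{\tilde S}\sup_{\cP}\E\,\cE(\tilde S)\le C\psi_{n,m}.
\]
The lower bound remains valid if $P$ and $\theta^*$ are known and $P$ has a density bounded by $2^d$.
\item[(iii)] If $m_i\equiv m\ge2$ and $\hat\theta$ is the debiased estimator, then $\sup_{\cP_+}\E\,\cE(\hat S)\le C\psi_{n,m}$.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:main} does not use $\alpha$, $q$ or $A$, so adaptation to them costs only a constant factor.

\begin{remark}
For fixed $m$ the rate is $n^{-r}$. The exponent in \eqref{eq:old} is then optimal and the logarithm is unnecessary. If $\alpha\ge q/(q+d)$, additional trials do not change the rate. If $\alpha<q/(q+d)$, the rate depends on the total number of trials $nm$ until $m$ reaches $n^{r'/r-1}$, so up to that point doubling the trials is as useful as doubling the observations. For example, $d=q=2$ and $\alpha=1/8$ give $(nm)^{-1/10}+n^{-1/4}$, whereas \eqref{eq:old} gives $(\log n/n)^{1/10}$.
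\end{remark}

\subsection{Optimality for each design}

Theorem~\ref{thm:minimax} concerns the least favorable design. Now fix $P$ and $\theta^*$, and let
\[
\cM_k(\Pi):=\inf_{\tilde S}\sup_{S^*\in\cS(\Pi)}\E\,\cE(\tilde S)
\]
be the minimax risk of an oracle that has $k$ observations and knows $P$, $\theta^*$ and $\Pi$.

\begin{theorem}\label{thm:design}
Let $m_i\equiv m$.
\begin{enumerate}
\item[(i)] For every $P$, every $\theta^*$ and every dyadic partition $\Pi$,
\[
\sup_{S^*\in\cS(\Pi)}\cR_n\le12000\,e^{\sqrt d\|\theta^*\|}\cdot\frac1n\sum_{k=0}^{n-1}\cM_k(\Pi).
\]
\item[(ii)] Fix $m$, let $P$ be uniform on $[0,1)^d$, and let $\theta^*=0$. If $\phi$ is a positive function with $z\phi(z)\to0$ as $z\to\infty$, then
\[
\inf_{\tilde S}\ \sup_\Pi\ \sup_{S^*\in\cS(\Pi)}\frac{\E\,\cE(\tilde S)}{\sum_{W\in\Pi}P(W)\phi(nQ(W))}\to\infty\qquad\text{as }n\to\infty.
\]
\end{enumerate}
\end{theorem}

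\begin{remark}
Comparisons with averaged risks are familiar from sequential prediction \citep{yang1999,vanerven2012}. By part (i), if $\cM_n(\Pi)\asymp n^{-a}(\log n)^b$ with $0\le a<1$, then $\cR_n=O(\cM_n(\Pi))$, whatever the design. In the setting of part (ii), Theorem~\ref{thm:oracle}(ii) keeps the ratio bounded for $\phi(z)=\min\{1,1/z\}$. Hence no estimator satisfies that oracle inequality with a function that decays faster.
\end{remark}

\section{The Gaussian design}\label{sec:gauss}

The simulations of \citet{zheng2026} use Gaussian covariates, and in this case the two methods can be compared analytically. Let $\cG$ be the class of Borel sets $S$ such that, for every root $R$ and every $j\ge0$, at most $A2^{j(d-1)}$ dyadic subcubes of $R$ of side $2^{-j}$ meet $\partial S$. This is the box-counting condition of \citet{scott2006}, imposed on each root.

We give the kernel estimator the true coefficient, so that it becomes
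\[
\hat S^{\mathrm{ker}}_h:=\Bigl\{x:\sum_iK\Bigl(\frac{X_i-x}h\Bigr)\frac{\I(Y_i>0)}{\rho(X_i)}>\tau\sum_iK\Bigl(\frac{X_i-x}h\Bigr)\Bigr\}.
\]
As in their Theorem~3, $\tau\in(0,1)$ is fixed and $\kappa\I_{\cB(0,1/2)}\le K\le\bar\kappa\I_{\cB(0,1)}$ for constants $0<\kappa\le\bar\kappa$.

\begin{theorem}\label{thm:gauss}
Let $d\ge2$, let $P$ be standard normal, let $A\ge d2^d$, and fix $\theta^*$ and $m_i\equiv m$. There are constants $c,C>0$ such that, for all large $n$:
\begin{enumerate}
\item[(i)] $\displaystyle\sup_{S^*\in\cG}\cR_n\le Cn^{-1/d}$ and $\displaystyle\inf_{\tilde S}\sup_{S^*\in\cG}\E\,\cE(\tilde S)\ge cn^{-1/d}$;
\item[(ii)] $\displaystyle\inf_{0<h\le1}\ \sup_{S^*\in\cG}\E\,\cE(\hat S^{\mathrm{ker}}_h)\ge cn^{-1/(d+1)}$.
\end{enumerate}
\end{theorem}

The three regions in those simulations, a disc, its exterior and the plane, belong to $\cG$ for large $A$. For them we obtain $\cE(\hat S)=O_{\mathrm P}(n^{-1/2})$. Assumption~\ref{ass:rate}(b) forces $\alpha\le1$ under this design (see Appendix~\ref{app:gauss}), so \eqref{eq:old} gives at best $(\log n/n)^{1/3}$.

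\section{Discussion}\label{sec:disc}

The difficulty of recovering the suitability region is governed by the expected number of positive observations in each cell that resolves it. Pricing cells by the inverse detection probability turns this into an adaptive minimax procedure.

Three limitations remain. The constant $500$ comes from the proof and is conservative, and we have not studied its calibration for small samples. When $m=1$ the likelihood \eqref{eq:lik} is constant. The minimax rate in Theorem~\ref{thm:minimax}(ii) still holds in that case, but our adaptive result needs another source for $\hat\theta$. Finally, axis-parallel cells do not exploit higher smoothness of the boundary. It would be of interest to extend Proposition~\ref{prop:dev} to the decorated cells of \citet{binev2014}.

\begin{thebibliography}{99}
\bibitem[Barron and Cover(1991)]{barron1991}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37:1034--1054, 1991.
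\bibitem[Binev et~al.(2014)]{binev2014}
P.~Binev, A.~Cohen, W.~Dahmen and R.~DeVore. Classification algorithms using adaptive partitioning. \emph{Ann. Statist.}, 42:2141--2163, 2014.
\bibitem[Blanchard et~al.(2007)]{blanchard2007}
G.~Blanchard, C.~Sch\"afer, Y.~Rozenholc and K.-R. M\"uller. Optimal dyadic decision trees. \emph{Mach. Learn.}, 66:209--241, 2007.
\bibitem[Chaudhuri and Dasgupta(2014)]{chaudhuri2014}
K.~Chaudhuri and S.~Dasgupta. Rates of convergence for nearest neighbor classification. In \emph{Advances in Neural Information Processing Systems 27}, 2014.
\bibitem[Coudray et~al.(2023)]{coudray2023}
O.~Coudray, C.~Keribin, P.~Massart and P.~Pamphile. Risk bounds for positive-unlabeled learning under the selected at random assumption. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2201.06277.
\bibitem[Devroye and Wise(1980)]{devroye1980}
L.~Devroye and G.~L. Wise. Detection of abnormal behavior via nonparametric estimation of the support. \emph{SIAM J. Appl. Math.}, 38:480--488, 1980.
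\bibitem[Gadat et~al.(2016)]{gadat2016}
S.~Gadat, T.~Klein and C.~Marteau. Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. \emph{Ann. Statist.}, 44:982--1009, 2016.
\bibitem[Korostelev and Tsybakov(1993)]{korostelev1993}
A.~P. Korostelev and A.~B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem[Liu et~al.(2002)]{liu2002}
B.~Liu, W.~S. Lee, P.~S. Yu and X.~Li. Partially supervised classification of text documents. In \emph{International Conference on Machine Learning}, 2002.
\bibitem[Scott and Nowak(2006)]{scott2006}
C.~Scott and R.~D. Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory}, 52:1335--1353, 2006.
\bibitem[Stein(1970)]{stein1970}
E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Tsybakov(2009)]{tsybakov2009}
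A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van Erven et~al.(2012)]{vanerven2012}
T.~van Erven, P.~Gr\"unwald and S.~de~Rooij. Catching up faster by switching sooner. \emph{J. R. Stat. Soc. Ser. B}, 74:361--417, 2012.
\bibitem[Willett and Nowak(2007)]{willett2007}
R.~M. Willett and R.~D. Nowak. Minimax optimal level-set estimation. \emph{IEEE Trans. Image Process.}, 16:2965--2979, 2007.
\bibitem[Xu et~al.(2026)]{xu2026}
Z.~Xu, S.~Ghosh and Y.~S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
\bibitem[Yang and Barron(1999)]{yang1999}
Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27:1564--1599, 1999.
\bibitem[Zheng et~al.(2026)]{zheng2026}
Y.~Zheng, Q.~Li, B.~Jiang and P.~Dong. A hybrid model for zero-inflated proportion data. arXiv:2611.09432, 2026.
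\end{thebibliography}

\appendix
\section{Proofs of propositions}

\subsection{Proof of Proposition~\ref{prop:dev}}

The claim is trivial if $P(R)=0$, so assume $P(R)>0$. All cells in this proof lie in $R$.

\medskip\noindent\textbf{Step 1: Represent cells by intervals.}
Put $I(R):=[0,P(R))$. If $W$ has halves $W_0,W_1$, split $I(W)$ into consecutive half-open intervals $I(W_0),I(W_1)$ of lengths $P(W_0),P(W_1)$. For $T$ uniform on $[0,1)$, the countable families $(\I(T\in I(W)))_W$ and $(\I(X_i\in W))_W$ have the same law. Using independent extra randomness, draw $T_i$ from the regular conditional law of $T$ given that its family equals that of $X_i$. Then $T_i$ is uniform, it is conditionally independent of $(Y_i,m_i)$ given $X_i$, and almost surely
\[
X_i\in W\iff T_i\in I(W)\qquad\text{for all }W.
\]
We work on the set of pairs $(x,t)$ that satisfy these equivalences, and extend $P$ and $N$ to it through the pairs $(X_i,T_i)$. A subset of $\R^d$ or of $[0,1)$ is identified with its preimage in this set. In particular, $W$ is identified with $I(W)$.

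\medskip\noindent\textbf{Step 2: Encode the packings.}
Let $w:=32/(n\rho_R)$ and $\Lambda:=\{0,w,2w,\dots\}\cap I(R)$. The \emph{bin} of $a\in\Lambda$ is $[a,a+w)\cap I(R)$.

A packing $\cW$ with $j$ cells partitions $\Lambda$ into \emph{blocks}. These are the nonempty sets $\Lambda\cap I(W)$ with $W\in\cW$, and one singleton for each grid point in $U$. Since $U$ is a union of at most $j+1$ intervals, the number $k$ of blocks satisfies
\begin{equation}\label{eq:k}
k\le2j+1+P(U)/w.
\end{equation}
Call a bin \emph{cut} if it is contained neither in $U$ nor in a single $I(W)$ with $W\in\cW$. Let $B$ be the union of the cut bins. A cut bin has an endpoint of one of these $j$ intervals in its interior, so
\begin{equation}\label{eq:B}
P(B)\le2jw.
\end{equation}
If $a$ is not the largest point of its block, then $a$ and $a+w$ lie in the same $I(W)$, and the bin of $a$ is not cut.

The \emph{code} of the packing records the partition into blocks. For each block it also records whether the block lies in $O$, $V$ or $U$, and whether the bin of its largest point is cut. An uncut bin lies in the same part as its left endpoint. Hence the code determines $B$, $O\setminus B$, $V\setminus B$ and $U\setminus B$. Since $S^*$ is fixed, it also determines
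\[
F^\circ:=F\setminus B,\qquad G^\circ:=G\setminus B.
\]

We count the codes over all packings and all possible assignments of their cells to $O$ and $V$. As $W$ ranges over all cells, any two of the sets $\Lambda\cap I(W)$ are nested or disjoint. Add the singletons and, where necessary, intermediate sets. This gives a non-random full binary tree with root $\Lambda$ in which every possible block is a node. A partition of $\Lambda$ into $k$ nodes is the leaf set of a full subtree with the same root. The number of such subtrees is at most the Catalan number $\frac1k\binom{2k-2}{k-1}\le4^k$. Each block carries one of six labels, so at most $24^k$ codes have $k$ blocks. Writing $k(\pi)$ for the number of blocks of a code $\pi$, we obtain
\begin{equation}\label{eq:kraft}
\sum_\pi e^{-4k(\pi)}\le\sum_{k\ge1}(24e^{-4})^k\le1.
\end{equation}

\medskip\noindent\textbf{Step 3: Bound one code.}
Let $\nu:=\rho_R/2\le1/2$. For a fixed code $\pi$, the sets $F^\circ,G^\circ,B$ are non-random and disjoint, and $G^\circ\subseteq R\cap S^*$. Set $M_\pi:=0$ if $G^\circ$ contains a positive observation. Otherwise, set
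\[
M_\pi:=\exp\Bigl\{\nu\Bigl[N(G^\circ)+N(B)-N(F^\circ)+\tfrac34nP(F^\circ\cup G^\circ)-\tfrac32nP(B)\Bigr]\Bigr\}.
\]
The random part of $M_\pi$ is a product of $n$ independent factors, one for each observation. An observation in $G^\circ$ is zero with conditional probability at most $1-\rho_R$, and $(1-\rho_R)e^\nu\le e^{-\nu}$. Each factor therefore has mean at most
\[
1+(e^{-\nu}-1)P(F^\circ\cup G^\circ)+(e^\nu-1)P(B)\le\exp\bigl\{-\tfrac34\nu P(F^\circ\cup G^\circ)+\tfrac32\nu P(B)\bigr\}.
\]
Thus $\E M_\pi\le1$.

\medskip\noindent\textbf{Step 4: Combine the codes.}
We use a weighted union bound, as in \citet{barron1991}. Let $\xi_R:=\log\max\{1,\sum_\pi e^{-4k(\pi)}M_\pi\}$. Then $\E\xi_R\le1$ by \eqref{eq:kraft} and the inequality $\log\max\{1,y\}\le y$.

Take any packing, and let $\pi$ be its code. The void part contains no positive observation, so $M_\pi$ is given by the exponential formula, and $\log M_\pi\le4k+\xi_R$. Moreover,
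\[
N(F^\circ)\le N(F),\quad N(G)\le N(G^\circ)+N(B),\quad P(F\cup G)\le P(F^\circ\cup G^\circ)+P(B).
\]
These facts, followed by \eqref{eq:k} and \eqref{eq:B}, give
\begin{align*}
\tfrac34nP(F\cup G)&\le N(F)-N(G)+\tfrac94nP(B)+\frac{8k+2\xi_R}{\rho_R}\\
&\le N(F)-N(G)+\frac{144j+16j+8+2\xi_R}{\rho_R}+\tfrac14nP(U).
\end{align*}
Since $U\subseteq F$, the last term can be absorbed in the left-hand side. \qed

\subsection{Proof of Proposition~\ref{prop:assouad}}

Draw $\omega$ uniformly. Fix $j$ and the membership of all other indices, and consider the two laws of the sample that correspond to $j\in\omega$ and $j\notin\omega$. Restrict the first law to the event that $W_j$ contains no positive observation. This measure has mass $(1-Q(W_j))^k$ and is bounded above by both laws. For any estimate, the errors on $W_j$ under the two hypotheses add up to $P(W_j)$. The average expected error on $W_j$ is therefore at least $\frac12P(W_j)(1-Q(W_j))^k$. Summing over $j$ proves the claim. \qed

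\subsection{Proof of Proposition~\ref{prop:theta}}

Write $p=\sigma(X_i^\top\theta)$. The $i$th summand of \eqref{eq:lik} has gradient $(Y_i-p/\rho_\theta(X_i))X_i$ and negative Hessian
\[
\frac{p(1-p)\bigl[1-(1-p)^m-mp(1-p)^{m-1}\bigr]}{\rho_\theta(X_i)^2}X_iX_i^\top\succeq p^3(1-p)X_iX_i^\top .
\]
Here we used that the bracket is the probability of at least two successes, which is at least $p^2$. Hence $L$ is concave, and on $\cB(\theta^*,1)$,
\[
-\nabla^2L\succeq c\,\Sigma_n,\qquad\Sigma_n:=\frac1n\sum_i\I(Y_i>0,\|X_i\|\le A)X_iX_i^\top .
\]
By \eqref{eq:nondeg}, $\E\Sigma_n\succeq\sigma(-A^2)A^{-1}I_d$. The summands of $\Sigma_n$ are bounded. By Chebyshev's inequality, there is $c_0>0$ such that $-\nabla^2L\succeq c_0I_d$ on $\cB(\theta^*,1)$ with probability at least $1-C/n$.

At $\theta^*$, the ratio $p/\rho(X_i)$ equals $\E(Y_i\mid X_i,Y_i>0)$ for $X_i\in S^*$. Thus $\nabla L(\theta^*)$ is an average of independent centered vectors, and $\E\|\nabla L(\theta^*)\|^2\le A/n$. In particular, $\|\nabla L(\theta^*)\|<c_0/2$ with probability at least $1-C/n$. On both events, $L<L(\theta^*)$ on the boundary of $\cB(\theta^*,1)$. By concavity the maximizer is then unique and satisfies $\|\hat\theta-\theta^*\|\le2\|\nabla L(\theta^*)\|/c_0$. Taking expectations proves the claim. \qed

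\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{Part (i).}
For a root $R$, let $\cE_R:=P((\hat S\triangle S^*)\cap R)$ and $\cA_R:=\{\|\hat\theta-\theta^*\|\sup_{x\in R}\|x\|\le1\}$. The roots for which $\cA_R$ fails have total mass at most $\eta$. Therefore $\cR_n\le\sum_R\E[\cE_R\I_{\cA_R}]$. On $\cA_R$, inequality \eqref{eq:lip} gives
\begin{equation}\label{eq:price}
160/\rho_R\le\hat\lambda_R\le1360/\rho_R.
\end{equation}
For any packing inside $R$ we have $N(R\cap S^*)=N(O\cap S^*)+N(G)+N(U\cap S^*)$, and hence
\begin{equation}\label{eq:sandwich}
N(F)-N(G)\le N(O)+2N(U)-N(R\cap S^*)\le N(O\setminus S^*)+2N(U).
\end{equation}

Let $\cW_R$ consist of the cells of $\cW$ that lie in $R$, and let $O_R$ and $U_R$ be its occupied and unresolved parts. Apply Proposition~\ref{prop:dev} to $\hat\cW_R$, and use \eqref{eq:price}, \eqref{eq:sandwich} and $\Gamma_R(\hat\cW_R)\le\Gamma_R(\cW_R)$. On $\cA_R$ this gives
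\begin{align*}
\frac n2\cE_R&\le\Gamma_R(\hat\cW_R)-N(R\cap S^*)+\frac{8+2\xi_R}{\rho_R}\\
&\le N(O_R\setminus S^*)+2N(U_R)+\frac{1360|\cW_R|+8+2\xi_R}{\rho_R}.
\end{align*}
The last line is nonnegative and does not involve $\hat\theta$. An observation in $W\setminus S^*$ is counted in $N(O_R\setminus S^*)$ only if another observation falls in $W\cap S^*$. By independence,
\[
\E[\cE_R\I_{\cA_R}]\le2\sum_{W\in\cW_R}P(W\setminus S^*)\min\{1,nP(W\cap S^*)\}+4P(U_R)+\frac{2720|\cW_R|+20}{n\rho_R}.
\]
If $\cW_R$ is nonempty, the last numerator is at most $3000|\cW_R|$. If it is empty, we use $\cE_R\le P(R)=P(U_R)$ instead. Summing over $R$ proves (i).

\paragraph{Part (ii).}
Apply (i) to the cells $W\in\Pi$ with $n\rho_WP(W)\ge1$, of which there are at most $n$. For each of them, $W\setminus S^*$ or $W\cap S^*$ is empty.

\paragraph{Part (iii).}
Consistency of $\hat\theta$ gives $\E\eta\to0$. Also, $\rho_R\ge\inf_{x\in R}\sigma(x^\top\theta^*)>0$ for every $m$. If $P(\partial S^*)=0$, the maximal cells that do not meet $\partial S^*$ form a dyadic partition $\Pi$ with $S^*\in\cS(\Pi)$. Then $H_\Pi(1/n)\to0$ by dominated convergence, and (ii) applies.

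Now let $P$ have density $f$. Fix positive integers $b$ and $t$. For large $n$, choose a dyadic length $\ell$ with $t\le n\ell^d<2^dt$. Let $\cW$ consist of all dyadic cubes of side $\ell$ in $D:=[-b,b)^d$, and let $W_n(x)$ be the one containing $x$. By (i),
\[
\cR_n\le4P(D^c)+\frac{C_b}t+2\int_{D\setminus S^*}\min\Bigl\{1,\frac{2^dt}{\ell^d}\int_{W_n(x)}f\,\I_{S^*}\Bigr\}dP(x),
\]
where $C_b$ depends on neither $n$ nor $t$. The integral tends to zero by Lebesgue's differentiation theorem and dominated convergence. Let $n$, then $t$, and then $b$ tend to infinity. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Put $\beta:=\max\{\alpha,q/(q+d)\}$, so that $r'=\beta/(\beta d+1)$ and $r\le r'<1$. Let $\Phi(t):=(t/m)^r+t^{r'}$. Then $\Phi(1/n)=\psi_{n,m}$, and $\Phi(bt)\le b^{r'}\Phi(t)$ for $b\ge1$.

\medskip\noindent\textbf{Step 1: Control the balls of small detection mass.}
Let $h,s\in(0,1]$ and $y\ge1$, and cover $\R^d$ by a grid of cubes of diameter $h$. If a cube contains a point $x$ with $P(\cB(x,h))<sh^d$, then its mass is less than $sh^d$. At most $C(y/h)^d$ cubes meet $\cB(0,y)$. Taking $y=s^{-1/(q+d)}$, we get
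\[
P\{x:P(\cB(x,h))<sh^d\}\le Ay^{-q}+Csy^d\le Cs^{q/(q+d)}.
\]
The set on the left is also contained in $L_{h,s}$, so its mass is at most $C(s^\beta+h)$. This bound and Assumption~\ref{ass:rate}(b) hold trivially for $s>1$.

By \eqref{eq:size}, the inequality $\rho(x)P(\cB(x,h))<t$ implies that $\sigma(x^\top\theta^*)P(\cB(x,h))<2t/m$ or $P(\cB(x,h))<2t$. Hence, for all $h\in(0,1]$ and $t>0$,
\begin{equation}\label{eq:tail}
P\{x:\rho(x)P(\cB(x,h))<t\}\le C\Bigl\{h+\Bigl(\frac t{mh^d}\Bigr)^\alpha+\Bigl(\frac t{h^d}\Bigr)^\beta\Bigr\}.
\end{equation}
For $h=\Phi(t)$, each term in the braces is at most $h$.

Define
\[
\delta(x):=\min\{1,\dist(x,\partial S^*)/\sqrt d\},\qquad g(x):=\rho(x)P\bigl(\cB(x,\delta(x)/2)\bigr).
\]
If $g(x)<t$, then $\delta(x)<2h$ or $\rho(x)P(\cB(x,h))<t$. Take $h=\Phi(t)$. When $2\sqrt dh\le1$, Assumption~\ref{ass:rate}(a) and \eqref{eq:tail} yield
\begin{equation}\label{eq:g}
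P\{x:g(x)<t\}\le C\Phi(t).
\end{equation}
When $2\sqrt dh>1$, this bound is trivial.

\medskip\noindent\textbf{Step 2: Pass from balls to cells.}
We use a Whitney decomposition \citep[Chapter~VI]{stein1970}. Let $\Pi$ consist of the maximal dyadic cubes $W$ of side $\ell(W)\le1$ on which $\delta\ge\ell(W)$. They are disjoint and cover $\R^d\setminus\partial S^*$, which has probability one by Assumption~\ref{ass:rate}(a). Each is connected and misses $\partial S^*$, so $S^*\in\cS(\Pi)$.

The function $\delta$ is $d^{-1/2}$-Lipschitz. If $\ell(W)<1$, the parent cube of $W$ contains a point where $\delta<2\ell(W)$. It follows that $\ell(W)\le\delta\le4\ell(W)$ on every $W\in\Pi$.

Call $W,W'\in\Pi$ \emph{neighbors} if the ratio of their sides lies in $[1/8,8]$ and their distance is at most twice the larger side. Each cube has at most $C$ neighbors, itself included. If $x\in W$ and $x'\in\cB(x,\delta(x)/2)$, then $\|x-x'\|\le2\ell(W)$ and $\delta(x')\in[\ell(W)/2,6\ell(W)]$. Thus $\cB(x,\delta(x)/2)$ is covered by the neighbors of $W$. By \eqref{eq:lip}, the numbers $\rho(x)$, $\rho_W$ and $\rho_{W'}$ agree up to a constant factor whenever $x\in W$ and $W'$ is a neighbor of $W$.

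Fix $b\ge1$ and $t>0$, and call $W'\in\Pi$ \emph{heavy} if $\rho_{W'}P(W')\ge bt$. On a cube with no heavy neighbor we have $g<Cbt$. By \eqref{eq:g}, such cubes have total mass at most $C\Phi(bt)$. If $W$ has a heavy neighbor $W'$, then
\[
\frac t{\rho_W}\le\frac{Ct}{\rho_{W'}}=\frac Cb\min\Bigl\{P(W'),\frac{bt}{\rho_{W'}}\Bigr\},
\]
and each $W'$ is used in this way at most $C$ times. We conclude that
\[
H_\Pi(t)\le C_1\Phi(bt)+\frac{C_1}bH_\Pi(bt),
\]
where $C_1\ge1$ depends only on $d,\alpha,q,A$. Since $r'<1$, we can choose $b$ with $C_1b^{r'-1}=1/2$. Iterating, and using $H_\Pi\le1$ and $C_1/b\le1/2$, we find
\[
H_\Pi(t)\le C_1\sum_{l\ge0}(C_1/b)^lb^{(l+1)r'}\Phi(t)=2C_1b^{r'}\Phi(t).
\]
Theorem~\ref{thm:oracle}(ii) now gives $\cR_n\le C\psi_{n,m}$. The rest of (i) follows from \eqref{eq:eta} and $\psi_{n,m}^{1/q}\ge n^{-1/2}$. Part (iii) follows from Proposition~\ref{prop:theta} and \eqref{eq:eta} with exponent $2$.

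\medskip\noindent\textbf{Step 3: Prove the upper bound over $\cP$.}
On $\cP$ the coefficient need not be estimable, but an estimator for (ii) may use $\alpha$ and $q$. We may assume that $h:=\psi_{n,m}\le1$. Take the estimator of \citet{devroye1980}, $\tilde S:=\bigcup_{i:Y_i>0}\cB(X_i,h)$. Then $\tilde S\setminus S^*\subseteq\partial_hS^*$. By \eqref{eq:lip}, a point $x\in S^*\setminus\partial_hS^*$ is missed with probability at most $\exp\{-ne^{-A}\rho(x)P(\cB(x,h))\}$. Using \eqref{eq:tail}, we obtain
\begin{align*}
\E\,\cE(\tilde S)&\le Ah+\int_0^\infty e^{-u}P\{x:\rho(x)P(\cB(x,h))<e^Au/n\}\,du\\
&\le Ah+Ch\int_0^\infty e^{-u}(1+u^\alpha+u^\beta)\,du\le Ch.
\end{align*}

\medskip\noindent\textbf{Step 4: Reduce the lower bound to a choice of parameters.}
From now on, constants depend only on $d,\alpha,q$. Let $\theta^*=e_1$, the first coordinate vector, and $S_0=[-2,3]^d$. For $\varepsilon\in(0,1]$ and an integer $k\ge1$, let $D$ be a cube of side $k\varepsilon$ disjoint from $S_0$. Divide it into $J=k^d$ cubes $W_1,\dots,W_J$ of side $\varepsilon$. Set
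\[
P:=(1-\varepsilon/2)\,\mathrm{Unif}([0,1]^d)+(\varepsilon/2)\,\mathrm{Unif}(D),
\]
and let $S^*$ be the union of $S_0$ and any of the $W_j$. Suppose that
\begin{equation}\label{eq:cond}
\frac\varepsilon J\inf_{x\in D}\sigma(x_1)\ge c\,\varepsilon^{d+1/\alpha},\quad
\varepsilon\sup_{x\in D}\|x\|^q\le C,\quad
J\varepsilon^d\ge2^{-d}\varepsilon,\quad
\max_jQ(W_j)\le\frac1{2n}.
\end{equation}
We check that all these triples belong to $\cP_+$ for a large enough $A_0$.

The second condition gives Assumption~\ref{ass:moment}, and the third bounds the density by $2^d$. The component on $[0,1]^d$ gives \eqref{eq:nondeg}. That cube is at distance at least $2$ from $\partial S^*$. A point of $W_j$ lies in $\partial_hS^*$ only if it is within $h$ of $\partial W_j$. Hence $P(\partial_hS^*)\le(\varepsilon/2)(2dh/\varepsilon)=dh$, which is Assumption~\ref{ass:rate}(a).

For $x\in[0,1]^d$ and $h\le1$, we have $\sigma(x_1)P(\cB(x,h))\ge ch^d$. So $L_{h,s}$ meets $[0,1]^d$ only if $s>c$, and then Assumption~\ref{ass:rate}(b) is trivial for large $A$. For $x\in D$ and $h\le\varepsilon$, the first condition gives $\sigma(x_1)P(\cB(x,h))\ge c\,\varepsilon^{1/\alpha}h^d$. So $L_{h,s}$ meets $D$ only if $h>\varepsilon$ or $s>c\,\varepsilon^{1/\alpha}$. In both cases $P(D)\le C(s^\alpha+h)$. This proves Assumption~\ref{ass:rate}(b).

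By Proposition~\ref{prop:assouad} and the fourth condition, the minimax risk is at least $\frac\varepsilon4(1-\frac1{2n})^n\ge\varepsilon/8$.

\medskip\noindent\textbf{Step 5: Choose the parameters.}
First let $\varepsilon=(nm)^{-r}$, so that $\varepsilon^{d+1/\alpha}=1/(nm)$ and $nm\varepsilon\ge1$. Take
\[
k=\bigl\lfloor\min\{1/\varepsilon,(nm\varepsilon)^{1/d}\}\bigr\rfloor,\qquad u=\frac J{nm\varepsilon}\in\Bigl[\frac1{nm},1\Bigr],\qquad D=(\log u-4)e_1+[0,k\varepsilon)^d.
\]
Since $k\varepsilon\le1$, the cube $D$ misses $S_0$, and $e^{-4}u/2\le\sigma(x_1)\le u$ on $D$. The identity $u\varepsilon/J=1/(nm)$ gives the first condition in \eqref{eq:cond} and, with \eqref{eq:size}, the fourth. The second holds because $\|x\|\le C+\log(nm)$ on $D$. The third follows from $J\varepsilon^d\ge2^{-d}\min\{1,\varepsilon^{1-1/\alpha}\}$.

Next let $\varepsilon=n^{-r'}$, $k=\lceil(n\varepsilon)^{1/d}\rceil$ and $D=4e_1+[0,k\varepsilon)^d$. Then $n\varepsilon\le J\le2^dn\varepsilon$, and $\sigma(x_1)\ge1/2$ on $D$. The first condition holds because $\varepsilon^{d+1/\alpha}=n^{-r'/r}\le1/n$. The second holds because
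\[
\varepsilon(k\varepsilon)^q\le2^q\varepsilon^{1+q+q/d}n^{q/d}\le2^q,
\]
by $r'\ge q/(qd+q+d)$. The third follows from $n\varepsilon^d\ge1$, which holds as $r'd<1$. The fourth follows from $Q(W_j)\le\varepsilon/(2J)$.

The larger of the two values of $\varepsilon$ is at least $\psi_{n,m}/2$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:design}}

\paragraph{Part (i).}
Proposition~\ref{prop:assouad}, applied to finite subfamilies of $\Pi$, gives $\cM_k(\Pi)\ge\frac12\sum_{W\in\Pi}P(W)(1-Q(W))^k$. For $p\in(0,1]$,
\[
\frac1n\sum_{k=0}^{n-1}(1-p)^k\ge\frac{1-e^{-np}}{np}\ge\frac12\min\Bigl\{1,\frac1{np}\Bigr\}.
\]
By \eqref{eq:lip}, $Q(W)\le e^{\sqrt d\|\theta^*\|}\rho_WP(W)$. The average of the $\cM_k(\Pi)$ is therefore at least $\frac14e^{-\sqrt d\|\theta^*\|}H_\Pi(1/n)$. Now apply Theorem~\ref{thm:oracle}(ii).

\paragraph{Part (ii).}
Here $\rho=1-2^{-m}$ is constant. For large $n$, choose $J=2^j$ such that
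\[
2^{-m-2}\log n<n/J\le2^{-m-1}\log n.
\]
Let $W_1,\dots,W_J$ be the cells of depth $j$ in $[0,1)^d$, and put $S_l:=[0,1)^d\setminus W_l$. Let $\Pi_l$ consist of $W_l$ and the $j$ cells that are split off on the path from the root to $W_l$. Then $S_l\in\cS(\Pi_l)$ and
\[
\sum_{W\in\Pi_l}P(W)\phi(nQ(W))\le\frac{j+1}{n\rho}\sup_{z\ge\rho n/J}z\phi(z)=o\Bigl(\frac{\log n}n\Bigr)=o(1/J).
\]
It remains to show that the Bayes risk under the uniform prior on $S_1,\dots,S_J$ is at least $(1-o(1))/J$.

Write $\P_l$ for the law under $S_l$ and $\P_0$ for the law under $[0,1)^d$. The likelihood ratio is
\[
\Lambda_l=\prod_{i=1}^n\bigl(1+a_l(X_i,Y_i)\bigr),\qquad a_l(x,y):=\I(x\in W_l)\bigl(2^m\I(y=0)-1\bigr).
\]
We have $\E_0a_l=0$, $\E_0a_l^2\le2^m/J$, and $a_la_{l'}=0$ for $l\ne l'$. Also $(1+2^m/J)^n\le\sqrt n$. For distinct $l,l',l''$ it follows that
\[
\E_l\Lambda_l\le\sqrt n,\qquad\E_l\Lambda_{l'}=\E_l[\Lambda_{l'}\Lambda_{l''}]=1,\qquad\E_l\Lambda_{l'}^2\le\sqrt n.
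\]
A Bayes rule removes $W_l$ from the cube exactly when $\Lambda_l>\sum_{l'\ne l}\Lambda_{l'}$. By the inequalities of Markov and Chebyshev, this has $\P_l$-probability at most
\[
\P_l(\Lambda_l\ge J/2)+\P_l\Bigl(\sum_{l'\ne l}\Lambda_{l'}<J/2\Bigr)=O(\sqrt n/J)\to0.
\]
If $W_l$ is not removed, the error is at least $1/J$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\paragraph{Part (i).}
Let $f_R$ be the supremum of the normal density on the root $R$. Only finitely many roots satisfy $n\rho_Rf_R\ge1$. In each of them, choose $j\ge0$ with $2^j\le(n\rho_Rf_R)^{1/d}<2^{j+1}$, and select the maximal dyadic subcubes of side at least $2^{-j}$ that miss $\partial S^*$. A selected cube is either $R$ or a child of a cube that meets $\partial S^*$. Since $d\ge2$, at most $C2^{j(d-1)}$ cubes are selected. The rest of $R$ has volume at most $A2^{-j}$. In Theorem~\ref{thm:oracle}(i), this root contributes at most
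\[
C\Bigl(f_R2^{-j}+\frac{2^{j(d-1)}}{n\rho_R}\Bigr)\le Cf_R(n\rho_Rf_R)^{-1/d}.
\]
In the other roots we select no cell, and the contribution $4P(R)\le4f_R$ obeys the same bound. Thus
\[
\cR_n\le Cn^{-1/d}\sum_Rf_R^{1-1/d}\rho_R^{-1/d}.
\]
The series converges, because $f_R$ has Gaussian decay and $1/\rho_R$ grows at most exponentially.

For the lower bound, choose a dyadic $\ell$ with $\ell^d\le1/(2n)<(2\ell)^d$. Tile $[0,\ell)\times[0,1)^{d-1}$ by $\ell^{1-d}$ cubes of side $\ell$, and consider any union of them. If $2^{-j}\ge\ell$, its boundary meets at most $2\cdot2^{j(d-1)}$ dyadic cubes of side $2^{-j}$ in each root. If $2^{-j}<\ell$, it meets at most $2d\,\ell^{1-d}(\ell2^j+1)^{d-1}\le d2^d2^{j(d-1)}$ of them. So the union belongs to $\cG$. Each tile has $Q$-mass at most $1/(2n)$, and the tiles have total $P$-mass at least $c\ell$. Proposition~\ref{prop:assouad} gives the bound $cn^{-1/d}$.

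\paragraph{Part (ii).}
For $z>0$ and $\|x\|\ge z+h$, we have
\begin{equation}\label{eq:gtail}
P(\cB(x,h))\le\frac2\pi h^de^{-z^2/2},\qquad\text{while}\qquad P\{x:\|x\|\ge z+h\}\ge e^{-(z+h)^2/2}.
\end{equation}
Both bounds use $d\ge2$. With $s=e^{-z^2/2}$ and $h\to0$, they show that Assumption~\ref{ass:rate}(b) implies $s\le As^\alpha$ for all $s<1$. This forces $\alpha\le1$, as claimed in Section~\ref{sec:gauss}.

Let $h_0:=n^{-1/(d+1)}$. If $h\le h_0$, take $S^*=\R^d$ and apply \eqref{eq:gtail} with radius $h_0$ and $e^{-z^2/2}=h_0$. For $\|x\|\ge z+h_0$, the window $\cB(x,h)$ has mass at most $2/(\pi n)$. It is therefore empty with probability at least $1-2/\pi$, and then $x\notin\hat S^{\mathrm{ker}}_h$. Since $zh_0$ is bounded, these points have mass at least $ch_0$. The risk is thus at least $ch_0$.

If $h_0<h\le1$, take $S^*=[0,ah]\times[0,1]^{d-1}$ with a constant $a\in(0,1)$ to be chosen. Its boundary lies in $2d$ axis-parallel hyperplanes, so $S^*\in\cG$. Fix $x\in S^*$. The count $N(\cB(x,h/2))$ is binomial with mean at least $2c_1nh^d$, where $c_1>0$ depends only on $d$, and $nh^d\ge n^{1/(d+1)}$. For large $n$, the right-hand side in the definition of $\hat S^{\mathrm{ker}}_h$ is therefore at least $\tau\kappa c_1nh^d$ with probability at least $3/4$. The left-hand side is nonnegative and has mean at most
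\[
n\bar\kappa P(S^*\cap\cB(x,h))\le2^{d-1}\bar\kappa\,a\,nh^d.
\]
For small enough $a$, Markov's inequality shows that it is at most $\tau\kappa c_1nh^d$ with probability at least $3/4$. Hence $x$ is missed with probability at least $1/2$, and the risk is at least $P(S^*)/2\ge ch\ge ch_0$. \qed

\end{document}
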